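\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\I}{\mathfrak{I}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\MU}{\mathcal{M}_{\mathcal{U}}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\kt}{k^{\otimes}}

\begin{document}

\title[PDI kernels without radiality]{Positive definite independent kernels in all dimensions without radiality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guella described the continuous radial kernels that are positive definite independent in every dimension. We obtain a unique integral representation under a much weaker hypothesis: inserting a constant coordinate in the data does not change the statistic. No continuity and no invariance under rotations, translations or permutations is assumed, the coordinates take values in arbitrary sets, and the number of variables is arbitrary. We recover the radial case and determine which of these kernels detect dependence.
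\end{abstract}

\maketitle
\tableofcontents

\section{\textbf{Introduction}}

The dependence in a probability $P$ on a product space, with marginals $P_1$ and $P_2$, can be measured by the statistic
\begin{equation}\label{stat}
\iint \I(u,v)\,d[P-P_1\otimes P_2](u)\,d[P-P_1\otimes P_2](v).
\end{equation}
Kronecker products of kernels give the Hilbert--Schmidt independence criterion (HSIC) \cite{gretton} and distance covariance \cite{szekely}. Guella \cite{G1} introduced the larger class of positive definite independent (PDI) kernels, whose quadratic form is nonnegative on the finitely supported measures with zero marginals. He proved \cite[Theorem 4.4]{G1} that, for a continuous $g$ vanishing on the axes, $g(\|x-x'\|^2,\|y-y'\|^2)$ is PDI on every $\mathbb{R}^{d}\times\mathbb{R}^{d'}$ exactly when
\begin{equation}\label{guella}
g(t_1,t_2)=\int_{[0,\infty)^2}\prod_{i=1}^2(1-e^{-r_it_i})\frac{1+r_i}{r_i}\,d\eta(r)
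\end{equation}
for a finite measure $\eta\ge0$. In \cite{G2} he extended this to interactions of any order among $n$ variables, and decided when the form is strictly positive. The theory on a fixed product space is developed in \cite{G3}. As in Schoenberg's work \cite{schoenberg}, these classifications concern continuous functions of Euclidean distances.

Many statistics defined in all dimensions are of another kind. For high dimensional data one uses sums of coordinatewise distance covariances \cite{zhu}, or non-Euclidean distances \cite{chak}. If the $x_j$ are positive numbers and the $y_l$ are labels, the kernel
$$
\Big(\sum_{j}\frac{(x_j-x_j')^2}{x_j+x_j'}+\#\{l:\ y_l\neq y_l'\}\Big)^{3/2}
$$
is PDI by \cite[Section 5]{G1}, and neither rotations nor translations preserve it. All these examples share one property with the radial kernels: a coordinate that takes the same value in every observation has no effect on Equation \ref{stat}. We call this property consistency.

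We show that consistency alone leads to a complete classification. It is stated in Section \ref{main} as Theorem \ref{thm}, for $n$ variables and any family of prescribed marginals. For two variables it says that the statistic is a mixture of HSICs built from tensor powers $\prod_jk(x_j,x_j')$, plus terms in which a variable enters through a sum over its single coordinates. All parameters are one dimensional objects, they are unique, and they are constrained only by positivity and integrability.

In Section \ref{additive} we deduce Equation \ref{guella} and its $n$-variable versions, with the squared Euclidean distance replaced by a general additive distance. In Section \ref{criteria} we decide when a consistent family detects dependence. This is done in full generality for finitely supported probabilities, and for Borel probabilities when the kernels are continuous and translation invariant. Section \ref{defs} fixes the terminology and Section \ref{proofs} contains the proofs.

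Several ideas come from the theory of exchangeability. Lemma \ref{perm} is an analogue of a theorem of Ryll-Nardzewski, and adapts the averaging proof in \cite[Chapter 1]{kallenberg}. Lemma \ref{pd} follows the semigroup approach to the theorems of Schoenberg and de Finetti in \cite{ressel} and \cite[Chapter 5]{bcr}. A splitting into a mixture of products and an additive part is known for exchangeable exponent measures \cite{bruck}. Kernels with values in measures are already used in \cite{G1}.

\section{\textbf{Definitions}}\label{defs}

Let $N=\{1,\dots,n\}$ and let $Z_1,\dots,Z_n$ be sets with at least two elements. Fix base points $o_i\in Z_i$. For $d\in\mathbb{Z}_+^n$ put $X_d=\prod_iZ_i^{d_i}$, where $Z_i^0$ is a single point. A point $x\in X_d$ has \textbf{variables} $x_i$ and \textbf{coordinates} $x_{i,j}$, located at the \textbf{positions} $(i,j)$. For a set $J$ of positions, $V(J)\subset N$ is the set of variables it meets. For $T\subset N$, the set $Z_T=\prod_{i\in T}Z_i$ is one of the spaces $X_d$.

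-\textbf{Measures with vanishing marginals}

Fix a nonempty family $\UU$ of subsets of $N$ that is closed under supersets. Let $\MU(X_d)$ be the space of finitely supported complex measures whose marginal on the variables in $F$ is zero for every $F\notin\UU$. The marginal for $F=\emptyset$ is the total mass. The paper \cite{G1} treats $n=2$, $\UU=\{N\}$, and \cite{G2,G3} treat $\UU_\ell=\{F:|F|\ge\ell\}$.

Concatenating in each variable gives a map $X_d\times X_e\to X_{d+e}$, and $\lambda\nu$ denotes the image of $\lambda\otimes\nu$. The following facts are immediate.
\begin{enumerate}
\item[(M1)] If $\lambda\in\MU$ and a vector valued function $f$ depends only on the variables in a set $F\notin\UU$, then $\sum_x\lambda(x)f(x)=0$.
\item[(M2)] $\bigotimes_i\lambda_i\in\MU$ whenever $\{i:\lambda_i\text{ has mass zero}\}\in\UU$.
\item[(M3)] If $\lambda\in\MU$, then so is every $\lambda\nu$, and so is the image of $\lambda$ under any map that acts on each variable separately.
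\end{enumerate}

Let $\Delta_Jx$ be the product measure with factor $\delta_{x_{i,j}}-\delta_{o_i}$ at each $(i,j)\in J$ and $\delta_{o_i}$ at the other positions. We have the Hoeffding type expansion $\delta_x=\sum_J\Delta_Jx$. By (M1) and (M2),
$$
\Pi\delta_x:=\sum_{J:\,V(J)\in\UU}\Delta_Jx
$$
defines a linear projection onto $\MU(X_d)$.

-\textbf{Consistent families of kernels}

Let $\I=(\I_d)$ be a family of Hermitian (for instance, real symmetric) kernels on the spaces $X_d$. Write $\I(\lambda,\lambda')=\sum_{x,x'}\I_d(x,x')\lambda(x)\overline{\lambda'(x')}$, and similarly for other kernels. An \textbf{insertion} is a map that adds to one variable a new coordinate, with a fixed value, at a fixed place: before, between or after the existing ones.

\begin{defn}
The family $\I$ is \textbf{$\UU$-PDI} if $\I(\lambda,\lambda)\ge0$ for all $d$ and all $\lambda\in\MU(X_d)$. It is \textbf{consistent} if $\I(\iota\lambda,\iota\lambda)=\I(\lambda,\lambda)$ for all such $\lambda$ and all insertions $\iota$.
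\end{defn}

By polarization, insertions then preserve $\I(\lambda,\lambda')$ on $\MU$. A family given only for $d_1,\dots,d_n\ge1$ extends consistently by filling the empty variables with a base point. For $\UU_0$ we get the positive definite (PD) kernels, and for $\UU_1$ the negatives of the conditionally negative definite (CND) kernels.

By (M1), the PD kernel $K^{\I}(x,x'):=\I(\Pi\delta_x,\Pi\delta_{x'})$ has the same form on $\MU$ as $\I$. Their difference is a sum of kernels that, in one of the two arguments, depend only on the variables in a set outside $\UU$. Such terms can be added freely, so it is the form that has to be classified.

-\textbf{Radon measures and semigroups}

Nonnegative Radon measures on a locally compact space are finite on compact sets and inner regular, as in \cite{bcr}. Complex Radon measures are their linear combinations, defined on relatively compact Borel sets. Compatible Radon measures on the members of an open cover glue to a unique Radon measure. We use the theorem of Lindahl and Maserick and its Laplace transform version \cite[Sections 4.2 and 4.4]{bcr}.

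\begin{theorem}\label{lm}
Let $\Sigma$ be an abelian semigroup with neutral element and involution. Let $h:\Sigma\to\mathbb{C}$ be bounded, with all matrices $[h(w_r+w_s^*)]$ positive semidefinite. Then $h(w)=\int\chi(w)\,d\sigma(\chi)$ for a Radon measure $\sigma\geq0$ on the compact space $\widehat\Sigma$ of bounded multiplicative functions with $\chi(0)=1$ and $\chi(w^*)=\overline{\chi(w)}$. If $\Sigma=[0,\infty)^n$, $w^*=w$ and $h$ is continuous, then $h$ is the Laplace transform of a unique finite nonnegative measure on $[0,\infty)^n$.
\end{theorem}

By Stone--Weierstrass, $\sigma$ is unique even among complex Radon measures on $\widehat\Sigma$.

\section{\textbf{Consistent positive definite independent kernels}}\label{main}

Consistency forces a symmetry that was not assumed.

\begin{lem}\label{perm}
If $\I$ is consistent and $\UU$-PDI, then $\I(\pi\lambda,\pi\lambda')=\I(\lambda,\lambda')$ for all $\lambda,\lambda'\in\MU(X_d)$ and every permutation $\pi$ of the coordinates of a variable.
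\end{lem}

Let $\KK$ be the set of tuples $k=(k_1,\dots,k_n)$, where $k_i$ is a PD kernel on $Z_i$ equal to $1$ on the diagonal. It is compact under pointwise convergence. Put
$$
\kt(x,x')=\prod_{i=1}^n\prod_{j=1}^{d_i}k_i(x_{i,j},x'_{i,j}).
$$

\begin{lem}\label{pd}
For every consistent family $h$ of PD kernels there is a unique Radon measure $\sigma\ge0$ on $\KK$ with $h(x,x')=\int\kt(x,x')\,d\sigma(k)$ in all dimensions.
\end{lem}

For a general $\UU$ the measure may be infinite, and new terms appear where some $k_i$ are constant. For $S\subset N$ consider the locally compact space
$$
\KK_S=\{k\in\KK:\ k_i\not\equiv1\text{ exactly when }i\in S\}.
$$
Let $\TT_S$ be the family of minimal sets $T\subset N\setminus S$ with $S\cup T\in\UU$. For $R\subset N\setminus S$, let $Y_{S,R}$ be the disjoint union of the $Z_T$ with $R\subset T\in\TT_S$.

\begin{defn}\label{levy}
A \textbf{L\'evy system} is a collection of complex Radon measures $m_{S,R}(z,z')$ on $\KK_S$, for $S\subset N$, $R\subset N\setminus S$ and $z,z'\in Y_{S,R}$, such that:
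\begin{enumerate}
\item[$(a)$] every finite sum $\sum c_z\overline{c_{z'}}\,m_{S,R}(z,z')$ is a nonnegative measure;
\item[$(b)$] $m_{S,R}(z,z')=0$ if some entry of $z$ or $z'$ is a base point;
\item[$(c)$] if $R\subset T\in\TT_S$, $z\in Z_T$, $F\subset S$, $F\cup T\in\UU$ and $a\in Z_F$, then
$$
\int_{\KK_S}\prod_{i\in F}\big(1-\operatorname{Re}k_i(a_i,o_i)\big)\,dm_{S,R}(z,z)<\infty.
$$
\end{enumerate}
\end{defn}

An \textbf{$S$-selection} is a set $J$ of positions with $V(J)\in\TT_S$ and at most one position in each variable. The coordinates of $x$ at $J$ form a point $x[J]\in Z_{V(J)}$. For $\lambda,\lambda'\in\MU(X_d)$ define a Radon measure on $\KK_S$ by the finite sum
\begin{equation}\label{tau}
\tau_S(\lambda,\lambda')=\sum_{x,x'}\lambda(x)\overline{\lambda'(x')}\,\kt(x,x')\sum_{J,J'}\ \sum_{R\subset V(J\cap J')}m_{S,R}(x[J],x'[J']).
\end{equation}
Here $J,J'$ run over the $S$-selections, and the function $k\mapsto\kt(x,x')$ acts as a density. Our main result is the following.

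\begin{theorem}\label{thm}
For a family $\I$ of Hermitian kernels the following are equivalent:
\begin{enumerate}
\item[$(i)$] $\I$ is consistent and $\UU$-PDI.
\item[$(ii)$] There is a L\'evy system such that, for all $d$ and $\lambda\in\MU(X_d)$,
$$
\I(\lambda,\lambda)=\sum_{S\subset N}\tau_S(\lambda,\lambda)(\KK_S).
$$
\end{enumerate}
The system is unique. For every L\'evy system the measures $\tau_S(\lambda,\lambda)$ are nonnegative and finite, and some family $\I$ satisfies $(ii)$.
\end{theorem}

Since $\TT_N=\{\emptyset\}$, the term $S=N$ involves one nonnegative measure $m=m_{N,\emptyset}$, which we call the \textbf{principal measure}, and $\tau_N(\lambda,\lambda)=\kt(\lambda,\lambda)\,m$.

In the setting of \cite{G1}, with points written as $(x,y)$, the theorem splits the statistic into three parts.
\begin{enumerate}
\item[1.] The integral, with respect to $m$, of the HSIC of the kernel
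$$\prod_jk_1(x_j,x_j')\prod_lk_2(y_l,y_l').$$
\item[2.] The term $S=\{1\}$, and its mirror image $S=\{2\}$. The former comes from
$$
\prod_jk_1(x_j,x_j')\Big[\sum_l m_{\{1\},\{2\}}(y_l,y_l')+\sum_{l,l'}m_{\{1\},\emptyset}(y_l,y'_{l'})\Big].
$$
\item[3.] The term $S=\emptyset$. For four PD kernels $A_1,\dots,A_4$ on $Z_1\times Z_2$, it comes from
\begin{align*}
&\sum_{j,l}A_1((x_j,y_l),(x'_j,y'_l))+\sum_{j,l,l'}A_2((x_j,y_l),(x'_j,y'_{l'}))\\
&+\sum_{j,j',l}A_3((x_j,y_l),(x'_{j'},y'_l))+\sum_{j,j',l,l'}A_4((x_j,y_l),(x'_{j'},y'_{l'})).
\end{align*}
\end{enumerate}
For the Gaussian HSIC, $m$ is a point mass. For distance covariance it is a multiple of $(r_1r_2)^{-3/2}dr$, placed on the kernels $k_i(a,b)=e^{-r_i(a-b)^2}$. The sum of the squared coordinatewise distance covariances is a term $A_1$, and the squared covariance of $\sum_j\varphi(x_j)$ and $\sum_l\psi(y_l)$ is a term $A_4$. By uniqueness, none of the terms can be omitted.

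Insertion at every place is essential. A product $\prod_jk^{(j)}(x_j,x_j')$ of different PD kernels with unit diagonal is unchanged when a constant is appended at the end, but it violates the conclusion of Lemma \ref{perm}.

\section{\textbf{Bernstein functions of additive distances}}\label{additive}

Let $\rho_i:Z_i\times Z_i\to[0,\infty)$ be symmetric, surjective and zero on the diagonal. Put $D_i(x,x')=\sum_j\rho_i(x_{i,j},x'_{i,j})$ and $D=(D_1,\dots,D_n)$. Any function of $D$ is a consistent family.

\begin{cor}\label{radial}
Let $g:[0,\infty)^n\to\mathbb{R}$ be continuous. The family $g\circ D$ is $\UU$-PDI if and only if
$$
g(t)=g_0(t)+\sum_{S\subset N}\sum_{T\in\TT_S}\prod_{i\in T}(-t_i)\sum_{\substack{F\subset S\\F\cup T\in\UU}}\int_{(0,\infty)^S}\prod_{i\in F}(e^{-r_it_i}-1)\,d\eta_{S,T}(r),
$$
where the integrals converge and:
\begin{enumerate}
\item[$(i)$] $g_0$ is a sum of functions of $(t_i)_{i\in F}$ with $F\notin\UU$;
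\item[$(ii)$] $\eta_{S,T}\ge0$ is concentrated on the $r$ for which every $e^{-r_i\rho_i}$, $i\in S$, is PD;
\item[$(iii)$] $\eta_{S,T}=0$ unless $\rho_i$ is CND for every $i\in T$.
\end{enumerate}
\end{cor}

For $\rho_i(a,b)=(a-b)^2$ on $\mathbb{R}$, all the kernels in $(ii)$ are PD and $\rho_i$ is CND. This is the case studied in \cite{G1,G2}. When $n=2$ and $\UU=\{N\}$, the four measures are, up to weights, the restrictions of $\eta$ in Equation \ref{guella} to the origin, the two open half axes and the open quadrant. The same functions $g$ arise for $|a-b|^p$ with $0<p\le2$, while for $p>2$ only $g_0$ remains. The corollary also covers distances that are not CND but have some PD exponentials.

\section{\textbf{Independence criteria}}\label{criteria}

In this section $\I$ is consistent and $\UU$-PDI. Its principal measure $m$ alone decides whether it detects dependence in all dimensions. The first result extends the radial criterion of \cite[Corollary 6.12]{G2}.

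\begin{theorem}\label{strict}
The following are equivalent:
\begin{enumerate}
\item[$(i)$] $\I(\lambda,\lambda)>0$ for all $d$ and all nonzero $\lambda\in\MU(X_d)$.
\item[$(ii)$] For all nonempty finite sets $A_i\subset Z_i$,
$$m\{k:\ \det[k_i(a,b)]_{a,b\in A_i}>0\text{ for all }i\}>0.$$
\end{enumerate}
If $n\ge2$ and $\UU=\UU_2$, they hold if and only if the form is positive at $P-\bigotimes_iP_i$ for every finitely supported probability $P\ne\bigotimes_iP_i$, in all dimensions.
\end{theorem}

Now let $Z_i=\mathbb{R}$, $o_i=0$, and let each $\I_d$ be a continuous real function of $x-x'$. Let $\mathfrak{M}_d$ be the space of finite real Borel measures $\lambda$ on $X_d$ with zero marginals for all $F\notin\UU$ and with $\sqrt{K^\I(x,x)}\in L^1(|\lambda|)$. Put $Q(\lambda)=\iint K^\I\,d\lambda\,d\lambda$. We recall the kernel mean embedding \cite[Lemma 2.1]{G1}: the double integral of a continuous PD kernel exists and is nonnegative when the square root of its diagonal is integrable. The number $Q(\lambda)$ equals $\iint\I\,d\lambda\,d\lambda$ whenever the terms in the expansion of $K^\I$ are integrable.

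Let $\PP$ be the Polish space of probabilities on $\mathbb{R}$. We embed $\PP^n$ in $\KK$ by $k_i(a,b)=\widehat{\mu_i}(a-b)$, where $\widehat{\mu}$ is the characteristic function.

\begin{theorem}\label{borel}
Under these hypotheses $m$ is the image of a unique Borel measure on $(\PP\setminus\{\delta_0\})^n$, again denoted by $m$, and the following are equivalent:
\begin{enumerate}
\item[$(i)$] $Q(\lambda)>0$ for all $d$ and all nonzero $\lambda\in\mathfrak{M}_d$.
\item[$(ii)$] For all nonempty open intervals $I_1,\dots,I_L$,
$$m\{\mu:\ \mu_i(I_l)>0\text{ for all }i,l\}>0.$$
\end{enumerate}
If $n\ge2$ and $\UU=\UU_2$, they hold if and only if $Q(P-\bigotimes_iP_i)>0$ for every Borel probability $P\neq\bigotimes_iP_i$ with moments of all orders, in all dimensions.
\end{theorem}

For radial kernels the $\mu_i$ are Gaussian, and $(ii)$ becomes the condition $\eta((0,\infty)^2)>0$ of \cite[Theorem 5.4$(i)$]{G1}. The proof passes to bounded kernels, where we use the Fourier support argument of \cite{sri}.

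\section{\textbf{Proofs}}\label{proofs}

For $\lambda\in\MU$ we write $\|\lambda\|^2=\I(\lambda,\lambda)$.

\subsection{\textbf{Section \ref{main}}}

\begin{proof}[\textbf{Proof of Lemma \ref{perm}}]
Suppose that $\pi$ acts on the first variable, and write $\lambda=\sum_{x}\delta_x\otimes v_x$ with $x\in Z_1^{d_1}$. If $\gamma$ is a measure of mass zero on any power of $Z_1$, then $\gamma\otimes v_x\in\MU$. Indeed, let $F\notin\UU$. If $1\notin F$, the marginal vanishes because $\gamma$ has mass zero. If $1\in F$, the vanishing of the marginal of $\lambda$ on $F$ forces that of each $v_x$ on $F\setminus\{1\}$.

Apply this to $\lambda'=\delta_o\otimes\sum_xv_x'+\sum_x(\delta_x-\delta_o)\otimes v'_x$, where $o=(o_1,\dots,o_1)$, and telescope $\delta_x-\delta_o$ one coordinate at a time. By linearity, we may assume that all but at most one of the coordinates of the first variable are constant on the support of $\lambda'$. Any permutation can be obtained by moving these constant coordinates one by one. So we may assume that $\pi$ moves the coordinate $j$ to a new place and keeps the order of the others, and that this coordinate equals $b$ on the support of $\lambda'$.

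Remove the coordinate $j$, and create $L$ slots at its old place and $L$ slots at its new place. Let $x^s$ be the word with $x_j$ in the slot $s$ and $b$ in the other slots, and let $x^0$ have $b$ in all slots. Write $\lambda^s$ and $\lambda'^{0}$ for the corresponding image measures. By consistency, $\|\lambda'^0\|=\|\lambda'\|$, and $\I(\lambda^s,\lambda'^0)$ equals $\I(\lambda,\lambda')$ for an old slot and $\I(\pi\lambda,\pi\lambda')$ for a new slot. Put $\epsilon_s=1/L$ on the old slots and $\epsilon_s=-1/L$ on the new ones. Since $\sum_s\epsilon_s=0$,
$$
\I(\lambda,\lambda')-\I(\pi\lambda,\pi\lambda')=\sum_x\I\Big(\sum_s\epsilon_su_{x,s},\lambda'^0\Big),\qquad u_{x,s}=(\delta_{x^s}-\delta_{x^0})\otimes v_x .
$$
Fix $x$. Deleting constant coordinates shows that $\alpha=\|u_{x,s}\|^2$ and $\beta=\operatorname{Re}\I(u_{x,s},u_{x,t})$, $s\ne t$, do not depend on $s,t,L$. Hence $\|\sum_s\epsilon_su_{x,s}\|^2=2(\alpha-\beta)/L$. Apply Cauchy--Schwarz and let $L\to\infty$.
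\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{pd}}]
Let $\Sigma$ be the set of all pairs $(x,x')\in X_d\times X_d$, $d\in\mathbb{Z}_+^n$, modulo simultaneous permutations within each variable. Under concatenation it is the free abelian semigroup with neutral element generated by the disjoint union of the sets $Z_i\times Z_i$. Its involution is $(x,x')^*=(x',x)$. By Lemma \ref{perm}, $h$ is a function on $\Sigma$. By consistency $h(x,x)=h(0)$, so $|h|\le h(0)$.

Take $w_r=(x^r,y^r)\in\Sigma$ and scalars $c_r$, $1\le r\le p$. Concatenate $L$ copies of each of $y^1,\dots,y^p$, and let $z^{r,l}$ be the result of replacing the $l$-th copy of $y^r$ by $x^r$. For $(r,l)\ne(s,l')$, deleting the common blocks gives $h(z^{r,l},z^{s,l'})=h(w_r+w_s^*)$. Testing $h$ on $\sum_{r,l}(c_r/L)\delta_{z^{r,l}}$ yields
$$
0\le\sum_{r,s}c_r\overline{c_s}\,h(w_r+w_s^*)+\frac1L\sum_r|c_r|^2\big(h(0)-h(w_r+w_r^*)\big).
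$$
Letting $L\to\infty$, we see that Theorem \ref{lm} applies and gives a measure $\sigma$ on $\widehat\Sigma$. The elements of $\widehat\Sigma$ are the functions $\kt$ with $k_i$ Hermitian and $|k_i|\le1$. It remains to show that the support of $\sigma$ lies in $\KK$.

Since $\int(1-k_i(a,a))\,d\sigma=0$, we have $k_i(a,a)=1$ on the support. For a finitely supported $\nu$ on $Z_i$, the kernels $h(\nu\delta_x,\nu\delta_{x'})$ are again a consistent PD family, so they have a nonnegative representing measure. They are also represented by $k_i(\nu,\nu)\,\sigma$. By uniqueness and continuity, $k_i(\nu,\nu)\ge0$ on the support of $\sigma$.
\end{proof}

Let $\I$ be consistent and $\UU$-PDI. For $\lambda\in\MU(X_d)$ the kernels
$$h_\lambda(x,x')=\I(\lambda\delta_x,\lambda\delta_{x'})$$
form a consistent PD family. Lemma \ref{pd} and polarization give unique complex Radon measures $\sigma(\lambda,\lambda')$ on $\KK$ with
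$$
\I(\lambda\nu,\lambda'\nu')=\int\kt(\nu,\nu')\,d\sigma(\lambda,\lambda').
$$
The measure $\sigma(\lambda,\lambda)$ is nonnegative and has mass $\I(\lambda,\lambda)$. By uniqueness, $\sigma$ is sesquilinear, it is invariant under insertions and permutations applied to both arguments, and
\begin{equation}\label{mult}
\sigma(\lambda\nu,\lambda'\nu')=\kt(\nu,\nu')\,\sigma(\lambda,\lambda').
\end{equation}
Let $\sigma_S$ be the restriction of $\sigma$ to $\KK_S$. For $a\in Z_S$ put
$$
\nu_a=\bigotimes_{i\in S}(\delta_{a_i}-\delta_{o_i}),\qquad
\omega_a(k)=\kt(\nu_a,\nu_a)=\prod_{i\in S}\big(2-2\operatorname{Re}k_i(a_i,o_i)\big).
$$
The open sets $\{\omega_a>0\}$ cover $\KK_S$, because a Gram kernel of unit vectors with $k_i(\cdot,o_i)\equiv1$ is identically $1$. Thus an equality or inequality between Radon measures on $\KK_S$ may be checked after multiplication by each $\omega_a$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
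We divide the proof into four steps.

$\bullet$ Step 1) Every system defines a consistent form.

Assume at first only $(a)$ and $(b)$. The inner double sum in Equation \ref{tau} equals
$$\sum_I\sum_{J,J'\supset I}m_{S,V(I)}(x[J],x'[J']),$$
where $I$ runs over the subsets of $S$-selections. By $(a)$, for $x,x'$ in a finite set this is a positive semidefinite matrix of measures. On a compact set, its density with respect to its trace is positive semidefinite almost everywhere, as one sees by testing countably many vectors. The Schur product theorem gives $\tau_S(\lambda,\lambda)\ge0$.

Clearly $\tau_S$ is invariant under permutations. Moreover
\begin{equation}\label{taumult}
\tau_S(\lambda\delta_y,\lambda'\delta_{y'})=\kt(y,y')\,\tau_S(\lambda,\lambda').
\end{equation}
Indeed, on $\KK_S$ the kernel $\kt$ involves only the variables in $S$. If $J$ uses an appended position in the variable $i$, the corresponding term depends on the point of the support of $\lambda$ only through the variables in $S\cup V(J)\setminus\{i\}$. This set is not in $\UU$, by minimality, so the term sums to zero by (M1). The same holds for $J'$, and Equation \ref{taumult} follows. With $y=y'$ it shows that $\tau_S$ is invariant under insertions.

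Let $G\in\UU$, $\nu=\bigotimes_{i\in G}(\delta_{a_i}-\delta_{b_i})$ on $Z_G$, and $T=G\setminus S$. Let $\nu^T$ be the product of the factors with $i\in T$. A term of Equation \ref{tau} survives only if it involves every variable of $G$ in both arguments, that is, only if $V(J)=V(J')=T$. Therefore $\tau_S(\nu,\nu)=0$ if $T\notin\TT_S$, and otherwise
\begin{equation}\label{taunu}
\tau_S(\nu,\nu)=\prod_{i\in G\cap S}\big(2-2\operatorname{Re}k_i(a_i,b_i)\big)\sum_{R\subset T}m_{S,R}(\nu^T,\nu^T).
\end{equation}
Taking $b_i=o_i$ and using $(b)$, we see that $(c)$ holds exactly when all the measures $\tau_S(\nu_a,\nu_a)$, with $a\in Z_G$ and $G\in\UU$, are finite.

The space $\MU(X_d)$ is spanned by the $\Delta_Jx$ with $V(J)\in\UU$. Keep one difference in each variable of $V(J)$ and expand the others. This shows that $\MU(X_d)$ is spanned by images of these $\nu_a$ under repeated insertions. Under $(c)$, the triangle inequality on compact subsets of $\KK_S$ now shows that every $\tau_S(\lambda,\lambda)$ is finite. Hence $B=\sum_S\tau_S(\cdot,\cdot)(\KK_S)$ is a nonnegative form invariant under insertions, and it is the form of the kernels $B(\Pi\delta_x,\Pi\delta_{x'})$. This proves the last assertion, and that $(ii)$ implies $(i)$.

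$\bullet$ Step 2) Uniqueness.

If $(ii)$ holds, Equation \ref{taumult} shows that $\sum_S\tau_S(\lambda,\lambda)$ represents $h_\lambda$. Thus $\tau_S=\sigma_S$ is determined by $\I$.

Consider a space $X_d$ with $d_i=0$ for $i\in S$. For an $S$-selection $J$ and $z\in Z_{V(J)}$, write $e_J(z)=\Delta_Jx$, where $x[J]=z$. Then for $a\in Z_S$
\begin{equation}\label{recover}
\tau_S(\nu_ae_J(z),\nu_ae_{J'}(z'))=\omega_a\sum_{R\subset V(J\cap J')}m_{S,R}(z,z').
\end{equation}
Indeed, by $(b)$ a selection contributes in the first argument only if it is contained in $J$. By minimality it is then equal to $J$, and by $(b)$ again only the point with $x[J]=z$ contributes. The second argument is treated likewise. If $d_i\ge2$ for $i\notin S$, then $V(J\cap J')$ can be any subset of $V(J)\cap V(J')$. M\"obius inversion recovers all the $m_{S,R}(z,z')$.

$\bullet$ Step 3) Construction of the system.

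Assume $(i)$ and fix $S$. Let $T,T'\in\TT_S$, $z\in Z_T$, $z'\in Z_{T'}$, and let $e=e_J(z)$, $e'=e_{J'}(z')$ be as in Step 2. Deleting constant coordinates and permuting, we see that $\sigma_S(\nu_ae,\nu_ae')$ depends on $d,J,J'$ only through $C=V(J\cap J')$. By Equation \ref{mult} and permutation invariance,
$$
\omega_b\,\sigma_S(\nu_ae,\nu_ae')=\omega_a\,\sigma_S(\nu_be,\nu_be'),\qquad a,b\in Z_S.
$$
So the measures $\omega_b^{-1}\sigma_S(\nu_be,\nu_be')$ on the sets $\{\omega_b>0\}$ glue to a Radon measure $q_C(z,z')$ on $\KK_S$, and $\omega_aq_C(z,z')=\sigma_S(\nu_ae,\nu_ae')$ for every $a$. For $R\subset T\cap T'$ define
$$m_{S,R}(z,z')=\sum_{C\subset R}(-1)^{|R\setminus C|}q_C(z,z').$$
Then Equation \ref{recover} holds with $\sigma_S$ in place of $\tau_S$. Property $(b)$ is clear.

To prove $(a)$, fix $R$ and take $d_i=L\ge2$ for $i\notin S$. Let $c_i\in\mathbb{R}^L$ be $2^{-1/2}(1,-1,0,\dots,0)$ for $i\in R$, and $L^{-1}(1,\dots,1)$ otherwise. For $z\in Z_T\subset Y_{S,R}$ put
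$$
f(z)=\sum_{J:\,V(J)=T}\Big(\prod_{(i,j)\in J}c_i(j)\Big)e_J(z),
$$
the sum being over $S$-selections. In $\sigma_S(\nu_af(z),\nu_af(z'))$, the coefficient of $\omega_am_{S,R'}(z,z')$ is a product over the variables. A variable $i\in R'$ contributes $\sum_jc_i(j)^2$, which is $1$ if $i\in R$ and $1/L$ otherwise. A variable $i\notin R'$ contributes $0$ if $i\in R$ and $1$ otherwise. Hence
$$
\sigma_S(\nu_af(z),\nu_af(z'))=\omega_a\sum_{R\subset R'\subset T\cap T'}L^{-|R'\setminus R|}m_{S,R'}(z,z').
$$
The left side is positive semidefinite in $(z,z')$. Letting $L\to\infty$ on compact sets proves $(a)$.

$\bullet$ Step 4) The representation.

Let $\lambda\in\MU(X_d)$ and $a\in Z_S$. Split $x$ into its variables $x_S$ in $S$ and $x_{S^c}$ outside $S$, and expand $\delta_{x_{S^c}}$:
$$
\nu_a\lambda=\sum_J\sum_x\lambda(x)\,\nu_a(\Delta_Jx_{S^c})\,\delta_{x_S}.
$$
Here $J$ runs over all sets of positions in the variables outside $S$. If $S\cup V(J)\notin\UU$, the inner sum vanishes by (M1). For the remaining $J$, each summand is in $\MU$ by (M2).

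Suppose that $J$ is not minimal among the remaining sets. Then each summand is, up to a permutation, of the form $\lambda_1(\delta_b-\delta_{o_i})$ with $i\notin S$, $b\in Z_i$ and $\lambda_1\in\MU$. Since $k_i\equiv1$ on $\KK_S$, Equation \ref{mult} shows that this is a null vector for $\sigma_S$. By Cauchy--Schwarz on each Borel set it can be discarded.

The minimal sets $J$ are precisely the $S$-selections, and for them $\Delta_Jx_{S^c}=e_J(x[J])$. Equation \ref{mult} and Step 3 give
\begin{align*}
\omega_a\sigma_S(\lambda,\lambda)&=\sigma_S(\nu_a\lambda,\nu_a\lambda)\\
&=\sum_{x,x'}\lambda(x)\overline{\lambda(x')}\,\kt(x,x')\sum_{J,J'}\sigma_S\big(\nu_ae_J(x[J]),\nu_ae_{J'}(x'[J'])\big)\\
&=\omega_a\tau_S(\lambda,\lambda).
\end{align*}
Thus $\sigma_S(\lambda,\lambda)=\tau_S(\lambda,\lambda)$. These measures are finite, so $(c)$ holds by Step 1. Adding their masses gives $(ii)$.
\end{proof}

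\subsection{\textbf{Section \ref{additive}}}

\begin{proof}[\textbf{Proof of Corollary \ref{radial}}]
Assume the representation. The term $g_0$ has zero form. For fixed $S,T,r$, adding the missing sets $F\subset S$ does not change the form of the integrand, by (M1), and produces the kernel $\prod_{i\in T}(-D_i)\prod_{i\in S}e^{-r_iD_i}$. Replace each $-D_i(x,x')$ by the PD kernel $D_i(x,o)+D_i(o,x')-D_i(x,x')$, where $o$ consists of base points. Each new term depends, in one argument, only on the variables in some $S\cup T\setminus\{i\}\notin\UU$. So the form is that of a product of PD kernels, and it is nonnegative.

Conversely, let $g\circ D$ be $\UU$-PDI. Put $\nabla^i_sg(u)=g(u)-g(u+s\mathbf{e}_i)$ and $\nabla^G_t=\prod_{i\in G}\nabla^i_{t_i}$. Given $G\in\UU$ and $t$, choose $a_i,b_i$ with $\rho_i(a_i,b_i)=t_i$, and let $\nu$ be as in Equation \ref{taunu}. Then $h_\nu=2^{|G|}(\nabla_t^Gg)\circ D$. The map $D$ is a homomorphism of the semigroup $\Sigma$ in the proof of Lemma \ref{pd} onto $[0,\infty)^n$, with $D(w^*)=D(w)$. By that proof and Theorem \ref{lm}, $\nabla^G_tg$ is the Laplace transform of a finite measure $\theta^G_t\ge0$.

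The map $\kappa(r)=(e^{-r_i\rho_i})_i$ embeds $[0,\infty)^n$ homeomorphically in $\widehat\Sigma$. By uniqueness it carries $2^{|G|}\theta_t^G$ to $\sigma(\nu,\nu)$. Let $E_S=\{r: r_i>0\text{ exactly when }i\in S\}$ and $T=G\setminus S$. By Equation \ref{taunu}, $\theta^G_t$ vanishes on $E_S$ unless $T\in\TT_S$, and in that case
$$
\theta_t^G|_{E_S}=\prod_{i\in G\cap S}(1-e^{-r_it_i})\,\zeta,\qquad
\zeta(A)=2^{-|T|}\sum_{R\subset T}m_{S,R}(\nu^T,\nu^T)(\kappa(A)\cap\KK).
$$
The measure $\zeta$ depends only on $S$, $T$ and $\nu^T$. The choice $G=S\cup T$, with $t_i=1$ for $i\in S$, shows that it depends on $\nu^T$ only through $(t_i)_{i\in T}$. For $i\in T$ we have $r_i=0$ on $E_S$. The identity
$$\nabla^i_{s+s'}g(u)=\nabla_s^ig(u)+\nabla^i_{s'}g(u+s\mathbf{e}_i)$$
and uniqueness of the Laplace transform therefore show that $\zeta$ is additive in $t_i$. It is nonnegative and finite on compact sets, so $\zeta=(\prod_{i\in T}t_i)\,\eta_{S,T}$ for a measure $\eta_{S,T}$ satisfying $(ii)$.

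Now $g(t)=\sum_{G\subset N}(-1)^{|G|}\nabla_t^Gg(0)$. The terms with $G\notin\UU$ form $g_0$. For the others, $\nabla^G_tg(0)$ is the mass of $\theta^G_t$, which gives the formula.

Finally, suppose that $\eta_{S,T}(A)>0$ for a compact $A\subset E_S$, and let $i\in T$. The number $\zeta(A)$ is a nonnegative quadratic form in $\nu^T$. Fixing the other pairs at distance $1$, we find that $\rho_i(a,b)$ is the square of a Hilbert seminorm of $\delta_a-\delta_b$. Hence $\rho_i$ is CND.
\end{proof}

\subsection{\textbf{Section \ref{criteria}}}

\begin{proof}[\textbf{Proof of Theorem \ref{strict}}]
Assume $(ii)$, and let $A_i$ contain all the coordinates of the variable $i$ that occur in the support of $\lambda\ne0$. A Kronecker product of positive definite matrices is positive definite. So $\kt(\lambda,\lambda)>0$ on a set of positive measure, and $\I(\lambda,\lambda)\ge\int\kt(\lambda,\lambda)\,dm>0$.

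Suppose that $(ii)$ fails. It still fails for larger sets, so let $A_i=\{a^i_1,\dots,a^i_{p_i}\}$ with $p_i\ge2$. Put
$$
\alpha=\bigotimes_{i}\sum_{\pi}\operatorname{sgn}(\pi)\,\delta_{(a^i_{\pi(1)},\dots,a^i_{\pi(p_i)})},\qquad
\phi(k)=\kt(\alpha,\alpha)=\prod_ip_i!\det[k_i(a,b)]_{a,b\in A_i}.
$$
All proper marginals of $\alpha$ vanish. The function $\phi$ is zero outside $\KK_N$, and $m$-almost everywhere on $\KK_N$, where $\sigma(\alpha,\alpha)=\phi\,m$. For $\lambda=\alpha\alpha\neq0$, Equation \ref{mult} gives $\I(\lambda,\lambda)=\int\phi\,d\sigma(\alpha,\alpha)=0$.

For the last assertion, $P-\bigotimes_iP_i$ always lies in $\mathcal{M}_{\UU_2}$. Conversely, let $U$ be uniform on a finite product set containing the support of this $\lambda$. For small $\epsilon>0$, $P=U+\epsilon\lambda$ is a probability with $P-\bigotimes_iP_i=\epsilon\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{borel}}]
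For $a\in\mathbb{R}^n$ the kernels $h_{\nu_a}$ are real, continuous and translation invariant. By the theorems of Bochner and Kolmogorov, they are the Fourier transforms of the marginals of a finite measure on $(\mathbb{R}^{\mathbb{N}})^n$. By Lemma \ref{perm}, this measure is invariant under finite permutations of each of the $n$ sequences separately. De Finetti's theorem \cite[Section 3]{aldous} states that such a measure equals $\int\bigotimes_i\mu_i^{\otimes\mathbb{N}}\,d\theta_a(\mu)$ for a finite Borel measure $\theta_a$ on $\PP^n$. Its image under the continuous map $\PP^n\to\KK$ is Radon, so it is $\sigma(\nu_a,\nu_a)$. The functions $\mu\mapsto\widehat\mu(t)$ generate the Borel sets of $\PP$, so measures on $\PP^n$ are determined by their images.

Let $\theta$, $\omega$ and $h$ be the sums of $\theta_a$, $\omega_a$ and $h_{\nu_a}$ over $a\in\{1,\sqrt2\}^n$. Since $\widehat\mu(1)=\widehat\mu(\sqrt2)=1$ forces $\mu=\delta_0$, the set $\{k\in\KK_N:\omega(k)=0\}$ misses the image of $\PP^n$. It is thus null for every $\omega_am=\sigma_N(\nu_a,\nu_a)$, and by inner regularity it is null for $m$. Hence $m$ is the image of the restriction of $\omega^{-1}\theta$ to $(\PP\setminus\{\delta_0\})^n$, and $\theta_a=\omega_am$ on that set.

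Assume $(ii)$. On $X_d$ the bounded kernel $h$ is the Fourier transform of $\Lambda=\int\bigotimes_i\mu_i^{\otimes d_i}d\theta$, which charges every open box. For $\lambda\in\MU$,
$$
h(\lambda,\lambda)=\int\omega\,d\sigma(\lambda,\lambda)\le8^n\,\I(\lambda,\lambda).
$$
So $8^nK^\I(x,x')-h(\Pi\delta_x,\Pi\delta_{x'})$ is a continuous PD kernel, with diagonal at most $8^nK^\I(x,x)$. For a nonzero $\lambda\in\mathfrak{M}_d$, the kernel mean embedding and the vanishing of the marginals give
$$
8^nQ(\lambda)\ge\iint h(\Pi\delta_x,\Pi\delta_{x'})\,d\lambda\,d\lambda=\iint h\,d\lambda\,d\lambda=\int|\widehat\lambda|^2\,d\Lambda>0.
$$

Before the converse, note that $K^\I(x,x)$ grows at most polynomially. Indeed, for $V(J)\in\UU$ the function $\|\Delta_Jx\|$ is continuous, and by translation invariance it is subadditive in each coordinate at $J$. Hence it is at most $C\prod_{(i,j)\in J}(1+|x_{i,j}|)$. So a measure with moments of all orders satisfies the integrability condition defining $\mathfrak{M}_d$. In particular, $(i)$ implies the stated property of probabilities.

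Suppose that $(ii)$ fails. Shrinking the intervals, we may assume that $I_l=(c_l-\epsilon,c_l+\epsilon)$ and $0\notin I_l$. Let $p$ be a Schwartz probability density with $\widehat p$ supported in $(-\epsilon,\epsilon)$. Let $\beta$ be the complex measure on $X_{(L,\dots,L)}$ with density $\prod_{i,l}p(x_{i,l})e^{-\mathrm{i}c_lx_{i,l}}$. For $a=(1,\dots,1)$,
$$
\iint h_{\nu_a}\,d\beta\,d\overline\beta=\int\prod_{i,l}\Big(\int|\widehat p(\xi-c_l)|^2d\mu_i(\xi)\Big)d\theta_a(\mu)=0,
$$
because the integrand vanishes outside the set in $(ii)$, which is an $m$-null subset of $(\PP\setminus\{\delta_0\})^n$. Since $h_{\nu_a}$ is real and PD, its double integral also vanishes at the nonzero measure $\beta_0=\operatorname{Re}\beta$.

The concatenation $\lambda=\nu_a\beta_0$ is nonzero, has moments of all orders, and has zero proper marginals. As $\Pi$ fixes each $\nu_a\delta_x$,
$$Q(\lambda)=\iint h_{\nu_a}\,d\beta_0\,d\beta_0=0,$$
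so $(i)$ fails. Finally, let $U$ be the concatenation of the uniform probability on $\{0,1\}^n$ with the probability of density $\prod_{i,l}p(x_{i,l})$. Then $|\lambda|\le2^nU$. For $n\ge2$, $P=U+2^{-n}\lambda$ is a probability with $P-\bigotimes_iP_i=2^{-n}\lambda$, which completes the proof.
\end{proof}

\end{document}
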